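\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newcommand{\Ropt}{R^d_{\mathrm{opt}}}

\begin{document}
\title{Tight Redundancy Bounds for Exponential Objectives\\ over Every Code Alphabet}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the worst-case exponential-average redundancy of an optimal $D$-ary prefix code when the probability of one symbol of a finite source is known, for every $D\ge2$ and every exponent $d>-1$. For $D\ge3$ there is a threshold $d_D\sim D\ln D$. Up to this exponent a two-symbol source is the worst for every value of the known probability, and beyond it this is false. In particular, we obtain the tight upper bound for ordinary $D$-ary Huffman codes. The bound has a closed form unless the exponent exceeds the threshold (taken to be $0$ for $D=2$) and the known probability is below $1/D$. In that case it is a maximum over a finite, explicitly described set of sources. We also give the tight lower bound. Both bounds carry over to exponential-average length.
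\end{abstract}

\section{Introduction}

An optimal prefix code spends less than one code letter per symbol beyond the entropy of the source. Nothing better holds for all sources, but knowing a single probability already narrows this range. We ask how far it can be narrowed when the code alphabet has $D$ letters and lengths are averaged exponentially.

A \emph{source} is a finite list $p=(p_1,\dots,p_n)$ of positive probabilities, and a code is a list $l$ of positive integers with $\sum_iD^{-l_i}\le1$. We write $\log$ for $\log_D$. For $d>-1$, $d\ne0$, put $s=1+d$ and $a=D^d$. The \emph{exponential redundancy} is
\[
R^d(p,l)=\frac1d\log\sum_ip_i^sa^{l_i},\qquad \Ropt(p)=\min_lR^d(p,l).
\]
It is nondecreasing in $d$, and its limit $R^0$ at $d=0$ is expected length minus entropy. It also controls Campbell's length $L_a(p,l)=\log_a\sum_ip_ia^{l_i}$ \cite{Camp}. With $\alpha=1/s$, the R\'enyi entropy $H_\alpha(p)=\frac1{1-\alpha}\log\sum_ip_i^\alpha$, and $\hat p_i=p_i^\alpha/\sum_kp_k^\alpha$, substitution gives the known identity \cite{BlMc,Baer}
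\begin{equation}\label{trans}
L_a(p,l)=H_\alpha(p)+R^d(\hat p,l).
\end{equation}
It therefore suffices to bound $\Ropt$.

For $d=0$, bounds in terms of the largest probability go back to Gallager \cite{Gall}. Manstetten \cite{Mans} gave a method for finding the tight binary bounds, and $D$-ary upper bounds that are tight when the largest probability is at least $1/2$. Ye and Yeung \cite{YeYe} allowed the known probability $q$ to belong to any symbol. Mohajer, Pakzad and Kakhbod \cite{MPK} found both tight bounds for that problem when $D=2$, but only the lower one when $D\ge3$.

For $d\ne0$, the closest work is that of Baer \cite{Baer11,Baer}, which treats $D=2$. The main theorem of \cite{Baer} gives the tight lower bound and the upper bound
\begin{equation}\label{old}
\min_{\lambda\in\mathbb Z^+}\left(\lambda+\frac1d\log\left(q^s+\frac{a(1-q)^s}{(D^\lambda-1)^d}\right)\right),
\end{equation}
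which is shown there to be tight for $q\ge1/2$. A second upper bound in \cite{Baer}, for $d<0$, is tight for small $q$.

Our aim is to find, for every $D\ge2$, $d>-1$ and $q\in(0,1)$, the quantities
\[
o(q)=\inf\Ropt(p),\qquad\Omega(q)=\sup\Ropt(p),
\]
where $p$ ranges over all sources having a symbol of probability $q$. Theorem~\ref{main} gives both. The lower bound extends routinely from $D=2$, but the upper bound changes character. For $D\ge3$ and $d$ up to a threshold, it is attained by the source $(q,1-q)$. Above the threshold, the worst sources can need on the order of $\log(1/q)$ symbols. For $q<1/D$ in that regime, our answer is an exact finite maximum and not a closed form.

\section{Applications}

\subsection{$d>0$ ($a>1$)}

Growing exponential costs arise in minimizing the probability of buffer overflow \cite{Humb} and in coding for a source known only up to a relative entropy constraint \cite{ReCh}. The two-symbol formula below covers every $q$ when $a\le3$ for ternary codes, and when $a\le189$ for quaternary codes.

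\subsection{$d<0$ ($a<1$)}

If a channel survives each code letter independently with probability $a$, then $a^{L_a}$ is the probability that the message arrives \cite{Siege}. For $1/D<a<1$, our results and \eqref{trans} bound the best such probability from both sides, in closed form for every $D$.

\section{Bounds}

We begin with the threshold. Let
\[
\gamma=\frac{D-2+D^d}{(D-1)^{1+d}}.
\]
For $D\ge3$, this is a strictly convex function of $d$ that tends to infinity with $d$. At $d=0$ it equals $1$ and has negative derivative, because $(D-1)^{D-1}>D$. Hence $\gamma=1$ has a unique positive root $d_D$, and $\gamma/d\le1/d$ exactly when $d\le d_D$. We have
\[
d_3=1,\qquad d_4\approx3.78,\qquad d_5\approx6.21 .
\]
For $D\ge4$, the inequalities $(1-1/D)^D\ge(3/4)^4>1/D+(D-2)/D^D$ give $d_D>D-1$. The defining equation then places $(D/(D-1))^{d_D}$ between $D-2$ and $D-1$, so $d_D\sim D\ln D$. We set $d_2=0$, and write $b=D^{d/s}$.

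\begin{lemma}\label{const}
Let $d>0$ and $d\ge d_D$. Then
\begin{equation}\label{c1}
b\le s,\qquad (k+1)^s\le k+a\quad\text{for }0\le k\le D-2.
\end{equation}
If $D\ge3$, then also
\begin{equation}\label{c2}
aD-1\le s(D-2+a),\qquad D(D-1)\le s(D^{1/s}-1)(D-1+a).
\end{equation}
\end{lemma}

\begin{proof}
The function $(k+1)^s-k$ increases with $k$ and is at most $a$ at $k=D-2$, since $\gamma\ge1$. For $D=2$, $b\le s$ follows from $\ln s\ge1-1/s$. For $s\ge D\ge3$, the remaining claims follow from $b<D$, $a\ge D^2$ and $s(D^{1/s}-1)\ge\ln D>1$.

This leaves $D=3$ and $s=2+u$ with $0\le u\le1$. Here $\ln s-(1-1/s)\ln3$ is increasing and is positive at $s=2$, so $b\le s$. The first inequality of \eqref{c2} follows from $(1-u)3^u\le(3/e)^u\le1+u/3$. Since $s(3^{1/s}-1)$ decreases, the right side of the second is at least $15(3^{1/3}-1)>6$.
\end{proof}

Suppose for now that $d>0$, and write $\|v\|=(\sum_iv_i^s)^{1/s}$. The exponential form of Huffman's algorithm \cite{Park,Humb} first pads a list of weights with zeros until its length is $1$ modulo $D-1$. It then repeatedly replaces the group $v$ of the $D$ smallest weights by the single weight $b\|v\|$. The $s$th power of the last weight is the least cost $\sum_ix_i^sa^{l_i}$ of a code for the list $x$. Indeed, by the usual exchange argument some optimal tree has the $D$ smallest weights as siblings, and the merge preserves the cost.

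As in \cite{MPK,Baer}, worst cases involve a symbol of vanishing probability. For a list $x$ of nonnegative numbers, let $S(x)$ be the least cost after an extra zero has been appended. Equivalently,
\[
S(x)=\min\Big\{\sum_ix_i^sa^{l_i}:\ \sum_iD^{-l_i}<1\Big\}.
\]
Put $F(x)=\frac1d\log S(x)$. Zero entries do not affect $S$. For lists of fixed length only finitely many trees matter, so $S$ is continuous and strictly increasing in each entry. For a source $x$,
\begin{equation}\label{null}
\Ropt(x)\le F(x)=\lim_{\epsilon\downarrow0}\Ropt(x^\epsilon),
\end{equation}
where $x^\epsilon$ moves mass $\epsilon$ from any one symbol to a new symbol.

To compute $S(x)$, run the algorithm on the positive entries with between $1$ and $D-1$ zeros added. Let $G_1,\dots,G_m$ be the groups merged. Let $y_t$ be the largest weight in $G_t$, and call $c_t=b\|G_t\|$ the $t$th \emph{merged weight}. Then $by_t\le c_t\le Dy_t$. Since $b>1$, the groups list all nodes other than the root in nondecreasing order.

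Now mark one symbol of probability $q$. A probability occurring in the source is a \emph{free value} if it is neither $q$ nor a merged weight. We call the source \emph{tied} if
\begin{enumerate}
\item[(T1)] no $D$ unmarked symbols have the same probability, and
\item[(T2)] there is at most one free value, or there are two and $q$ is a merged weight.
\end{enumerate}
Let $\lambda=\lceil-\log q\rceil$, and let $\mathcal T(q)$ be the set of tied sources with at most $(D-1)(3\lambda+7)$ symbols.

\begin{theorem}\label{tied}
Let $D\ge2$, $d>d_D$ and $0<q<1$.
\begin{enumerate}
\item For every source $p$ containing $q$, some $x\in\mathcal T(q)$ has $F(x)\ge F(p)$.
\item The set $\mathcal T(q)$ has $O(\lambda^{2D+2})$ members, with a constant depending only on $D$. Each is found from the order of its nodes by solving one equation in at most one unknown.
\end{enumerate}
\end{theorem}

\begin{proof}
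Fix the number of entries at that of $p$. Call a nonnegative list of this length \emph{admissible} if its marked entry is $q$ and its sum is at most $1$. By compactness $S$ has a maximum over these lists, and by strict monotonicity every maximizer has sum $1$. Let $x$ be a maximizer with the fewest positive entries, and discard its zeros.

\smallskip\noindent\emph{Step 1: $x$ is tied.}
If $D$ unmarked entries were equal, replace them by their sum. Any code for the new list gives a code for $x$ of the same cost and Kraft sum, by splitting one codeword. So $S$ does not decrease, contrary to the choice of $x$. This proves (T1).

Property (T1) implies $c_1<\dots<c_m$. Otherwise take the first $t$ with $c_t=c_{t+1}$. The $2D$ nodes of $G_t$ and $G_{t+1}$ are then equal and positive. At most $D$ of them are entries, so two earlier merged weights are equal, a contradiction.

For (T2) we use an extreme-point argument, in the spirit of \cite{Mans}. Vary the $s$th powers of the free values slightly, moving equal entries together. Keep entries equal to $q$ fixed, and keep entries equal to some $c_t\ne q$ equal to that $c_t$. This is well defined, because the $c_t$ are distinct and each depends only on lighter nodes. If $q$ is a merged weight, impose the single linear condition that it remain so.

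All equalities and strict inequalities between nodes persist, so the algorithm builds the same tree. Thus $S$ and all the $x_i^s$ are affine in the parameters. If (T2) fails, there are at least two independent parameters, so $S$ is constant on a segment with $x$ in its interior. The sum $\sum_i(x_i^s)^{1/s}$ is strictly concave on this segment, so it is less than $1$ at one end. That end is a maximizer with sum less than $1$, which is impossible.

\smallskip\noindent\emph{Step 2: two estimates.}
Call an entry \emph{extra} if it is marked or is not equal to a merged weight. In either case of (T2) there are at most $2D-1$ extra entries. There are at most $D-1$ padding zeros, and each merged weight is shared by at most $D-1$ unmarked entries. Hence
\begin{equation}\label{count}
\text{at most $D(t+2)-2$ nodes are lighter than $c_t$.}
\end{equation}
If $c_t\le q$, the bound improves by one, as at most $2D-2$ extra entries lie below $q$.

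The second estimate is a telescoping sum, as in \cite{Gall}. A merge of $v$ raises the total weight by $g(v)=b\|v\|-\sum_iv_i$. The function $g$ is convex and homogeneous, and it vanishes on constant vectors. So subtracting $\min v$ from each coordinate does not decrease it. The resulting vector lies in $[0,\Delta]^D$, where $\Delta=\max v-\min v$. At a vertex of this cube with $k\ge1$ nonzero coordinates,
\[
g=(bk^{1/s}-k)\Delta\le\big(b+b(k-1)/s-k\big)\Delta\le(b-1)\Delta
\]
by \eqref{c1}. Thus $g(v)\le(b-1)\Delta$. After $t$ merges the total weight is $1+\Gamma_t$, where
\begin{equation}\label{gain}
\Gamma_t=\sum_{r\le t}g(G_r)\le(b-1)y_t.
\end{equation}

\smallskip\noindent\emph{Step 3: removing the bottom of the tree.}
Suppose $t\ge2$ and $c_t\le q$. After $t$ merges the current weights are $c_t$ and certain others $u_1\le u_2\le\cdots$, all at least $y_t$. The marked entry is among the $u_r$, since its parent is heavier than $q$. Define $z>0$ by
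\[
az^s+\sum_r\max(z^s-u_r^s,0)=c_t^s,
\]
so that $z\le c_t/b<q$. Let $k=k_t$ be the number of $u_r$ below $z$.

Form a new list from the entry $z$ and the entries $\max(u_r,z)$. It contains $q$ and has fewer entries than $x$. Its length is $1$ modulo $D-1$, so its first merge joins $z$ to $D-1$ zeros and produces $bz$. The current weights are then the old ones, with $(u_1,\dots,u_k,c_t)$ replaced by $(z,\dots,z,bz)$. In $s$th powers, this change moves amounts from a larger coordinate to smaller ones without reversing their order. The least cost is a symmetric function of these powers, and it is concave because it is a minimum of linear functions. So $S$ has not decreased.

By the choice of $x$, the new list must have sum greater than $1$. That is,
\begin{equation}\label{heavy}
\theta_k\|(u_1,\dots,u_k,c_t)\|=(k+1)z>\sum_{r\le k}u_r+c_t-\Gamma_t,
\qquad \theta_k=\frac{k+1}{(k+a)^{1/s}}.
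\end{equation}
The leftmost expression is convex in $(u_1,\dots,u_k)$. Since $u_r<z$, its partial derivatives at this point are at most $(k+1)/(k+a)\le1$. We may therefore lower every $u_r$ to $y_t$ in \eqref{heavy}, obtaining
\begin{equation}\label{test}
\theta_k\,(ky_t^s+c_t^s)^{1/s}>ky_t+c_t-\Gamma_t.
\end{equation}

If $k\le D-2$, then $\theta_k\le1$ by \eqref{c1}. The triangle inequality then bounds the left side of \eqref{test} by $(k+1)y_t+(c_t-by_t)$, contradicting \eqref{gain}. So $k_t\ge D-1$, and
\begin{equation}\label{low}
\text{the $D-1$ lightest nodes of $G_{t+1}$ are lighter than $c_t/b$.}
\end{equation}
The heaviest of these has rank $D(t+1)-1$ among all nodes, so by \eqref{count} it weighs at least $c_{t-1}$. Consequently
\begin{equation}\label{ratio}
c_t>bc_{t-1}.
\end{equation}

\smallskip\noindent\emph{Step 4: at most four merged weights are at most $q$.}
Suppose $c_5\le q$. We first find $t\in\{3,4\}$ with $k_t=D-1$ and $y_t\ge c_{t-1}$.

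For $D=2$, the improved form of \eqref{count} gives $y_3\ge c_2$ and $y_4\ge c_3$, so $t=3$ works. For $D\ge3$ we have $d>1$ and hence $b^2>D$. By \eqref{ratio},
\[
y_t\ge c_t/D>c_{t-1}/b>c_{t-2}\qquad(t=3,4,5).
\]
For $t=3,4$ this gives $y_{t+1}>c_t/b$, so $k_t=D-1$. If both $y_3<c_2$ and $y_4<c_3$ held, then $\min x<c_1<y_3<c_2<y_4<c_3$ would exhibit three free values. So one of $t=3,4$ works.

For this $t$, rescale so that $y_t=1$. Let $v_1,\dots,v_{D-1}$ be the other weights of $G_t$, and let $V$ be their sum. By \eqref{low} at $t-1$, each $v_r<1/b$. Also $\Gamma_t=\Gamma_{t-1}+c_t-1-V$, and \eqref{gain} gives $\Gamma_{t-1}\le(b-1)V/(D-1)$. Thus \eqref{test} implies
\begin{equation}\label{last}
D\left(1+\frac{a\sum_rv_r^s}{D-1+a}\right)^{1/s}>D+\frac{D-b}{D-1}\,V.
\end{equation}

Let $D\ge3$. Since $av_r^s=(bv_r)^s\le bv_r$, the left side is at most $D+DbV/(s(D-1+a))$. As $D-b=b(D^{1/s}-1)$, this contradicts the second inequality of \eqref{c2}.

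Let $D=2$. The left side of \eqref{last} is convex in $V\in[0,1/b]$, and the two sides agree at $V=0$. It suffices to refute \eqref{last} at $V=1/b$, that is, to show
\[
2\Big(1+\frac1{1+a}\Big)^{1/s}\le1+\frac2b=1+2^{1/s}.
\]
For $d\ge1$, the expression in parentheses is below $\sqrt2$, and the arithmetic--geometric mean inequality applies. For $d\le1$, that expression equals $\frac32(1-\frac13\tanh\frac{d\ln2}2)$, which is at most $\frac32e^{-d/9}$ by concavity of $\tanh$. Also $1+2/b\ge3b^{-2/3}$. Taking $s$th powers reduces the claim to $e^{-1/9}\le\frac32\,2^{-2/3}$, which reads $0.894\ldots\le0.944\ldots$.

\smallskip\noindent\emph{Step 5: size and enumeration.}
By \eqref{count}, every node of $G_{t+3}$ weighs at least $c_t$, so $c_{t+3}\ge Dc_t$. The lengths $\lfloor-\log x_i\rfloor+1$ show that $S(x)\le a$, so $c_m\le b<D$. If $m\ge3\lambda+8$, Step 4 would give $c_m>D^{\lambda+1}q\ge D$. Hence $m\le3\lambda+7$. Since $x$ has at most $(D-1)m$ entries, the first assertion follows.

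A tied source with $m$ merges has more than $(D-1)(m-1)$ entries, of which at most $2D-1$ are extra. The numbers of unmarked entries equal to $c_1,\dots,c_{m-1}$ therefore fall short of $D-1$ by at most $2D-2$ in total. The order of the nodes, with its equalities, is determined by $m$, these shortfalls, and the positions and multiplicities of $q$ and the free values. This gives $O(\lambda^{2D+2})$ possible orders.

Given the order, every $x_i^s$ and $c_t^s$ is a linear form with nonnegative coefficients in $q^s$ and the $s$th powers of the free values. With at most one free value, $\sum_ix_i=1$ has at most one solution, by monotonicity. With two, some $c_t$ equals $q$. This is a nontrivial linear condition, since $c_t$ is built from entries below $q$. It leaves a line, on which $\sum_ix_i$ is strictly concave and so equals $1$ at most twice.
\end{proof}

We can now give the bounds.

\begin{theorem}\label{main}
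Let $D\ge2$, $d>-1$, $d\ne0$ and $0<q<1$. Over finite sources having a symbol of probability $q$, the least value of $\Ropt$ is
\begin{equation}\label{lower}
o(q)=\min_{\mu\in\mathbb Z^+}\left(\mu+\frac1d\log\left(q^s+\frac{(1-q)^s}{(D^\mu-1)^d}\right)\right).
\end{equation}
The supremum $\Omega(q)$ is as follows.
\begin{enumerate}
\item If $D\ge3$ and $d\le d_D$, it is attained by the source $(q,1-q)$, and
\[
\Omega(q)=1+\frac1d\log\big(q^s+(1-q)^s\big).
\]
\item If $D=2$ and $d<0$, then
\[
\Omega(q)=1+\frac1d\log\big(\max(q,1-q)^s+a\min(q,1-q)^s\big).
\]
\item If $d>d_D$ and $q\ge1/D$, then
\[
\Omega(q)=1+\frac1d\log\big(q^s+\gamma(1-q)^s\big).
\]
\item If $d>d_D$ and $q<1/D$, then
\[
\Omega(q)=\max_{x\in\mathcal T(q)}F(x).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
To treat both signs of $d$ together, let $\varphi(u)=u^s/d$, which is convex. The redundancy $R^d(p,l)$ is an increasing function of
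\[
C(p,l)=\frac1d\sum_ip_i^sa^{l_i}=\sum_iD^{-l_i}\varphi(p_iD^{l_i}).
\]

\smallskip\noindent\emph{1) Lower bound.}
This extends the bounds of \cite{Baer} for $D=2$ and of \cite{MPK} for $d=0$. If the marked symbol has length $\mu$, the others have Kraft sum $B\le1-D^{-\mu}$. By Jensen's inequality they contribute at least $(1-q)^sB^{-d}/d$ to $C$, and this decreases with $B$. So $R^d$ is at least the $\mu$th term of \eqref{lower}. The resulting bound on $C$ is convex in $D^{-\mu}$ and least at $D^{-\mu}=q$, so the minimum over $\mu$ exists. It is attained by dividing $1-q$ equally among $D^\mu-1$ symbols and giving every symbol length $\mu$.

\smallskip\noindent\emph{2) Upper bounds.}
Case 4 follows from Theorem~\ref{tied} and \eqref{null}, with $\epsilon$ taken from an unmarked symbol.

For the other cases, let $x$ consist of the unmarked probabilities divided by $1-q$. We use the following procedure, a relative of the adjusted Shannon codes of \cite{BlMc}. Given a budget $K$, start with all $l_i=0$. While $\sum_iD^{-l_i}>K$, add one to a length for which $x_iD^{l_i}$ is least. These least values never decrease. So if the last of them is $\tau$, then on termination
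\begin{equation}\label{window}
x_iD^{l_i}\ge\tau\ \text{ for all }i,\qquad x_iD^{l_i}\le D\tau\ \text{ whenever }l_i\ge1.
\end{equation}

\smallskip\noindent\emph{Nonbinary codes.}
Let $D\ge3$ and $K=D-1$. Put $\rho=1$ if $d\le d_D$ and $\rho=\gamma$ otherwise, so that $\rho/d=\max(1/d,\gamma/d)$. We claim that
\begin{equation}\label{pack}
C(x,l)\le\rho/d.
\end{equation}
Giving length $1$ to the marked symbol and lengths $l_i+1$ to the others then proves the upper bounds of cases 1 and 3.

If the procedure makes no step, then $C=\sum_i\varphi(x_i)\le\varphi(1)=1/d$. Otherwise let $k$ symbols end with length $0$. Just before the last step, the remaining symbols had Kraft sum above $K-k$. So their total probability is $(K-k)\tau+r$ with $r\ge0$, and their final Kraft sum exceeds $K-k-1+1/D$. On $[\tau,D\tau]$, convexity gives
\[
\varphi(u)\le\frac{\tau^d}d\big(\sigma u-(\sigma-1)\tau\big),\qquad\sigma=\frac{D^s-1}{D-1}.
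\]
Here $(\sigma-1)/d>0$ and $(\sigma-1)(1-1/D)=a-1$. Summing with \eqref{window},
\[
C(x,l)\le\sum_{l_i=0}\varphi(x_i)+\frac{(K-k-1+a)\tau^s+\sigma\tau^dr}d.
\]
The right side is convex in $r$ and the numbers $x_i-\tau$ with $l_i=0$. These are nonnegative and add up to $1-K\tau$. The right side is therefore largest when one of them takes the whole amount, so $C(x,l)$ is at most the larger of
\[
A_1=\frac{(K-2+a)\tau^s+(1-(K-1)\tau)^s}d,\qquad
A_2=\frac{(K-1+a)\tau^s+\sigma\tau^d(1-K\tau)}d.
\]

The function $A_1$ is convex in $\tau\in[0,1/K]$, with end values $1/d$ and $\gamma/d$. Thus $A_1\le\rho/d$. With $\nu=1/\tau\ge K$, the inequality $A_2\le\rho/d$ reads
\[
\big(\gamma K^s+\sigma(\nu-K)\big)/d\le\rho\,\varphi(\nu).
\]
It holds at $\nu=K$, so by convexity it suffices to compare slopes there:
\begin{equation}\label{slope}
\sigma/d\le\rho sK^d/d.
\end{equation}
For $d\ge d_D$ this is the first inequality of \eqref{c2}. For $d\le d_D$, note that $\sigma/s$ is the average of $u^d$ over $[1,D]$. So \eqref{slope} says that the power mean of order $d$ of this interval is at most $K$. That holds at $d=d_D$, and hence for all smaller $d$. This proves \eqref{pack}.

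In case 1, the source $(q,1-q)$ attains the bound. In case 3, take $q$ together with $D-1$ copies of $(1-q)/(D-1)$, a number that is at most $q$. When a zero is appended, the optimal code gives one copy length $2$ and every other positive entry length $1$. So $F$ equals the stated value, and \eqref{null} applies. This example also serves for $D=2$.

\smallskip\noindent\emph{Binary codes.}
Here $\gamma=a$. For $q\ge1/2$, the upper bounds of cases 2 and 3 are those of \cite{Baer}: give the marked symbol length $1$ and the others lengths $1+\lceil-\log x_i\rceil$.

For $d<0$ and $q<1/2$, give the marked symbol length $2$. We need lengths for $x$ with Kraft sum at most $3/4$ and $C(x,l)\le a/d$. Suppose first that some entry $\xi$ of $x$ is at least $1/2$. Give it length $1$, and give the others lengths $2+\lceil\log((1-\xi)/x_i)\rceil$. Then
\[
C(x,l)\le\big(a\xi^s+a^3(1-\xi)^s\big)/d.
\]
This is convex in $\xi$. It equals $a/d$ at $\xi=1$, and it equals $(1+a^2)/(2d)\le a/d$ at $\xi=1/2$.

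If all entries are below $1/2$, run the procedure with $K=3/4$. All final lengths are positive. If the last step produces a length of at most $2$, then $\tau<1$, so every $x_i2^{l_i}<2$ and $C\le a/d$. Otherwise the final Kraft sum exceeds $5/8$. Since $u^2\le3\tau u-2\tau^2$ on $[\tau,2\tau]$,
\[
\sum_ix_i^22^{l_i}\le3\tau-\tfrac54\tau^2\le\tfrac95.
\]
Hence $R^d(x,l)\le R^1(x,l)<1$, and again $C\le a/d$. Finally, the sources $(q,1-q-\epsilon,\epsilon)$ approach the bound of case 2 for every $q$.
\end{proof}

For $D\ge3$ the threshold is sharp: when $d>d_D$ we have $\gamma>1$, so case 3 exceeds the two-symbol value. For $D=2$ and $q<1/2$, the second upper bound of \cite{Baer} is the maximum of $1/2$ and the expression in case 2, and the theorem removes the $1/2$.

The ordinary Huffman code is covered by a limit. Since $R^0\le R^d$ for $d>0$, letting $d\downarrow0$ in case 1 gives
\[
R^0_{\mathrm{opt}}(p)\le1+q\log q+(1-q)\log(1-q)\qquad(D\ge3)
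\]
for every source containing $q$, with equality for $(q,1-q)$. This is the tight upper bound to go with the $D$-ary lower bound of \cite{MPK}.

In case 4 the number of symbols cannot be bounded independently of $q$ and $d$. The size limit in the definition of $\mathcal T(q)$ has the right order.

\begin{theorem}
Fix $D\ge2$ and $q=D^{-\lambda}$ with $\lambda\in\mathbb Z^+$. For all sufficiently large $d$, every source $x$ containing $q$ with $F(x)=\Omega(q)$ has more than $(D-1)\lambda$ symbols.
\end{theorem}

\begin{proof}
For the uniform source on $D^\lambda$ symbols, a Kraft sum below $1$ forces some length to exceed $\lambda$. So $S\ge qa$, and $\Omega(q)\ge1-\lambda/d$.

Now consider the compact set of probability vectors with $(D-1)\lambda$ nonnegative entries, one of which is $q$. In none of them are all positive entries integer powers of $D$, because a full $D$-ary tree with a leaf at depth $\lambda$ has more than $(D-1)\lambda$ leaves. So the lengths $\lceil-\log x_i\rceil$, with long codewords for the zero entries, have Kraft sum below $1$ and satisfy $\max_ix_iD^{l_i}<D$. The same lengths keep this maximum bounded away from $D$ on a neighborhood. A finite cover gives an $\eta>0$, independent of $d>0$, with $F\le1-\eta$ on the whole set. Take $d>\lambda/\eta$.
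\end{proof}

As an illustration, take the Benford source $p_i=\log_{10}(1+1/i)$, $1\le i\le9$, used in \cite{Baer}, and code it with $D=3$ and $a=3$. Then $d=1=d_3$, $H_{1/2}=1.909\ldots$ and $\hat p_1=0.192\ldots$. From these two numbers, \eqref{trans} and Theorem~\ref{main} place the optimal $L_3$ in $[1.967\ldots,\,2.570\ldots]$. The ternary version of \eqref{old} gives the upper end $2.755\ldots$, and the one-letter bound gives $2.909\ldots$. The true value is $2$.

\end{document}
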